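# THE EXACT COMPLEXITY OF DETERMINISTIC MOREAU–YOSIDA GRADIENT METHODS FOR A CLASS OF CONVEX BILEVEL OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the bilevel problem of finding the point of least norm with $Ax\in Q$, where $Q$ is closed and convex and $A$ is surjective with condition number at most $\kappa>1$. Split proximal algorithms, including their inertial and self-adaptive versions, learn about $A$ only through $Ax$ and the Moreau–Yosida gradient $A^*(I-P_Q)Ax$. For every $n$ and $\kappa$, we determine exactly the smallest worst-case relative distance to the solution that a deterministic method can reach with $n$ such queries, when the dimension is unrestricted. It is asymptotic to $\pi(\kappa^2-1)/(2n^2)$. Thus no such method converges linearly on the whole class, however close $\kappa$ is to one, although a classical dual iteration does. The lower bound comes from a polyhedral problem in dimension $2n+2$. It is attained by a new algorithm that uses $n$, $\kappa$ and $\|A\|$. A self-adaptive algorithm that uses none of these is optimal up to an absolute constant.

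**Keywords.** Convex bilevel optimization; Lower complexity bound; Moreau–Yosida approximation; Optimal method; Self-adaptive algorithm.

## 1. INTRODUCTION

Underdetermined models in signal recovery and learning have many solutions, and one of them is usually selected by a second criterion. This leads to convex bilevel optimization; see, e.g., [5, 14, 19]. Many algorithms are known to converge strongly to the selected solution. Much less is known about how fast they can approach it.

Let $H_1$ and $H_2$ be real Hilbert spaces. The outer level is
$$\min_{x\in\Omega}\omega(x),\tag{1.1}$$
where $\omega$ is strongly convex with a Lipschitz gradient and $\Omega$ is the solution set of the inner level
$$\min_{x\in H_1} g(x)+f(Ax).\tag{1.2}$$
Here $f$ and $g$ are proper, convex and lower semicontinuous, and $A:H_1\to H_2$ is bounded and linear.

In 2017, Sabach and Shtern [14] introduced the method BiG-SAM for a smooth second term in (1.2). It averages a proximal gradient step for the inner level with a gradient step for $\omega$. Shehu, Vuong and Zemkoho [16] added inertia. For nonsmooth $f$, Moudafi and Thakur [10] replaced $f$ by its Moreau–Yosida approximation and, following López et al. [9], chose the step-size without using $\|A\|$. In 2023, Zhao and Duan [20] combined these ideas in the scheme
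$$\begin{cases}y_n=x_n+\Delta_n(x_n-x_{n-1}),\\ s_n=\operatorname{prox}_{\lambda\mu_ng}\big(y_n-\mu_nA^*(I-\operatorname{prox}_{\lambda f})Ay_n\big),\\ x_{n+1}=\beta_n\big(y_n-\gamma\nabla\omega(y_n)\big)+(1-\beta_n)s_n,\end{cases}\tag{1.3}$$
where $\mu_n$ is self-adaptive. Under conditions on the parameters, they proved strong convergence when $\operatorname{argmin}g\cap A^{-1}(\operatorname{argmin}f)\ne\emptyset$.

We ask how much can be gained by any change of step-sizes, inertia or averaging in (1.3). We take $g=0$, $f$ the indicator function of a closed convex set $Q$, $\omega=\frac12\|\cdot\|^2$, and $A$ surjective with condition number at most $\kappa$. This is the setting of the experiment in [20], with the half-space used there replaced by a general $Q$. (That experiment also has a ball constraint centered at the origin, which does not change the solution.) The inner step of (1.3) is then a CQ step [3] along $A^*(I-P_Q)Ax$. The class looks easy. If $\kappa=1$, one self-adaptive step from the origin gives the solution. For every $\kappa$, a dual iteration converges linearly; see [4] and Remark 3.10.

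Several quantitative results are related to this question. Chen et al. [5] obtained rates for penalty methods under Hölderian error bounds. Zhang et al. [19] found nearly optimal rates for one-sided gaps in the two objective values. They also showed that, without further assumptions, zero-respecting methods cannot approximate the optimal outer value within a uniform number of steps. In 2026, Shehu [15] proved that a Nesterov-type method with a Tikhonov term of order $n^{-2}$ converges strongly to the minimum-norm solution, with inner gap $o(n^{-2})$. Lower bounds for linear equations and bilinear saddle-point problems are due to Nemirovsky [11] and Ouyang and Xu [13]. Their models allow arbitrary products with $A$ and $A^*$. Any bound that also covers the dual iteration must decay geometrically on our class. We know of no earlier result that rules out linear convergence on this class for improvements of (1.3).

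In this paper, we find the exact minimax value $R_n(\kappa)$ of the relative error $\|\hat x-x^*\|/\|x^*\|$, where $x^*$ is the solution. The methods are deterministic and evaluate $Ax$ and $A^*(I-P_Q)Ax$ at $n$ points, and the dimension is unrestricted. The value is given by (3.1), and for fixed $\kappa>1$ it satisfies
$$R_1(\kappa)=\frac{\kappa^2-1}{\kappa^2+1},\qquad R_n(\kappa)\sim\frac{\pi}{2}\,\frac{\kappa^2-1}{n^2}\quad(n\to\infty).\tag{1.4}$$
Theorem 3.4 gives an algorithm that attains it, using $n$, $\kappa$ and $\|A\|$. Theorem 3.5 gives the matching lower bound whenever $\dim H_1\ge2n+2$. Passing to the Moreau–Yosida approximation therefore raises the cost of accuracy $\varepsilon$ from $O(\log(1/\varepsilon))$ to order $\varepsilon^{-1/2}$. In contrast, not knowing $\|A\|$, $\kappa$ and $n$ costs at most an absolute constant factor (Theorem 3.7). The order $n^{-2}$ is also attainable for every $\omega$ as in (1.1), with the same inner level (Corollary 3.8).

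The closest work in technique is the exact complexity theory of smooth single-level minimization, due to Kim and Fessler [8], Drori [6], and Drori and Taylor [7, 17]. From it we take the idea of summing inequalities between consecutive iterates and matching the result with a problem that reveals one direction per query. The extension to all deterministic methods uses the resisting oracle of Nemirovsky and Yudin [12]. The new point is that a rank-one change of metric can hide the facets of a polyhedron from an exact projection, and that this is precisely the worst case.

## 2. PRELIMINARIES

We write $P_Q$ for the projection onto a nonempty closed convex set $Q$, and $\delta_Q$ for its indicator function. For self-adjoint operators, $S\preceq T$ means that $T-S$ is positive semidefinite. Given $A$ and $Q\subset H_2$, put
$$\Omega=A^{-1}(Q),\qquad h(x)=\tfrac12\|(I-P_Q)Ax\|^2.$$
The function $h$ is convex, and $\nabla h=A^*(I-P_Q)A$ is $\|A\|^2$-Lipschitz. The Moreau–Yosida approximation of $f=\delta_Q$ satisfies $f_\lambda(Ax)=h(x)/\lambda$ for every $\lambda>0$.

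**Definition 2.1.** A *query* at $x\in H_1$ returns the pair $(Ax,\nabla h(x))$. A *deterministic $n$-query method* chooses $n$ query points one after another and then an output $\hat x\in H_1$. Each choice is an arbitrary function of the previous answers, of $Q$, and of the operator $AA^*$.

Such a method knows $\|A\|$, can compute $h$ at its query points, and need not stay in the span of the gradients. The definition covers (1.3) for $g=0$ and $f=\delta_Q$. It also covers line searches, multi-step inertia, variable smoothing, quadratic penalties, and projections onto half-spaces built from the answers. Its restriction is that $A^*$ is applied only to residuals $(I-P_Q)Ax$.

The first lemma is standard.

**Lemma 2.2.** *A point $p\in Q$ equals $P_Qz$ if and only if $\langle z-p,y-p\rangle\le0$ for all $y\in Q$. The maps $P_Q$ and $I-P_Q$ are nonexpansive.*

**Lemma 2.3.** *Let $L=\|A\|^2>0$ and $AA^*\succeq\kappa^{-2}LI$. Then $\Omega\neq\emptyset$, and the closed subspace $X=\operatorname{ran}A^*$ contains $x^*=P_\Omega0$. The restriction of $A^*A$ to $X$ has an inverse $N$ with*
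$$L^{-1}I\preceq N\preceq\kappa^2L^{-1}I.$$
*For $x\in H_1$, put $p(x)=x-N\nabla h(x)$. Then*

(i) *$p(x)\in\Omega$, and $\langle-\nabla h(x),y-p(x)\rangle\ge0$ for all $y\in\Omega$;*

(ii) *$2h(x)=\langle\nabla h(x),N\nabla h(x)\rangle$;*

(iii) *if $z$ is a nonnegative multiple of $-\nabla h(x)$, then $\|z-x^*\|\le\|z-p(x)\|$.*

*Proof.* Since $AA^*$ is invertible, $A$ is surjective and $X=(\ker A)^\perp$. As $\Omega+\ker A=\Omega$, we have $x^*\in X$. For $x=A^*y$,
$$\|Ax\|^2=\|AA^*y\|^2\ge\kappa^{-2}L\langle AA^*y,y\rangle=\kappa^{-2}L\|x\|^2,$$
which gives the bounds on $N$.

From $A^*ANA^*=A^*$ and the injectivity of $A^*$, we get $ANA^*=I$. This proves (ii) and shows that $Ap(x)=P_QAx$. Hence $p(x)\in\Omega$, and for $y\in\Omega$,
$$\langle\nabla h(x),y-p(x)\rangle=\langle Ax-P_QAx,Ay-P_QAx\rangle\le0.$$
For (iii), add $\langle z,x^*-p(x)\rangle\ge0$ and $\langle x^*,p(x)-x^*\rangle\ge0$. This gives $\langle z-x^*,x^*-p(x)\rangle\ge0$, and so $\|z-p(x)\|^2\ge\|z-x^*\|^2$. □

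The operator $N$ appears only in the proofs. The next lemma is needed only for Algorithm 2.

**Lemma 2.4.** (see [2, Theorem 4.4 and its proof]) *Let $h$ be convex with an $L$-Lipschitz gradient, let $t>0$, and let $\bar x$ minimize $h_t=h+\frac t2\|\cdot\|^2$. Apply FISTA with backtracking to $h_t$, with smooth part $h$, starting point $x^0$, initial estimate $L_0\in(0,L]$ and backtracking factor $2$. Its iterates $x^k$ and estimates $L_k$ satisfy $L_k\le2L$ and*
$$h_t(x^k)-h_t(\bar x)\le\frac{2L_k\|x^0-\bar x\|^2}{(k+1)^2},\qquad k\ge1.$$

Each iteration evaluates $h$ or $\nabla h$ at two points, and at one more point for each doubling of the estimate. Thus $k$ iterations use at most $2k+\log_2(2L/L_0)$ queries.

## 3. MAIN RESULTS

We first define the minimax value, then prove the upper and lower bounds, and finally remove the need to know the parameters. The problem class is the following.

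**Assumption 3.1:**

(a) $g=0$ and $f=\delta_Q$, where $Q\subset H_2$ is nonempty, closed and convex.

(b) $\kappa>1$, and $A\neq0$ is bounded and linear with $AA^*\succeq\kappa^{-2}\|A\|^2I$.

(c) $\omega=\frac12\|\cdot\|^2$, so that the solution of (1.1) is $x^*=P_\Omega0$.

Put $\eta=\kappa^2-1$ and fix $n\ge1$. Let $\mathcal U$ be the set of vectors $u$ with $0<u_1<\dots<u_n<u_{n+1}=1$, and let
$$m_k(u)=\frac1{u_k(u_{k+1}-u_k)},\qquad 1\le k\le n.$$
Sums without limits run over $k=1,\dots,n$. Define
$$\rho=\max_{u\in\mathcal U}\frac{\eta-\sum(1-u_k)^2m_k(u)}{\sum m_k(u)},\qquad R_n(\kappa)=\sqrt{\frac{\rho}{1+\rho}}.\tag{3.1}$$
We estimate this number with the increasing function $\Psi(\theta)=\theta\tan\theta+\log\cos\theta$ on $[0,\pi/2)$.

**Lemma 3.2.** *The maximum in (3.1) is attained and positive. The angle $\theta_n=\arccos R_n(\kappa)$ satisfies*
$$n^2\le\eta\,\Psi(\theta_n)\le(n+1)(n+1+\log n).\tag{3.2}$$
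*Moreover, (1.4) holds, and for all $n\ge1$ and $\kappa>1$,*
$$\frac{\eta}{\eta+(n+1)(n+1+\log n)}\le R_n(\kappa)\le\frac{\eta}{\eta+2n^2/\pi}.\tag{3.3}$$

*Proof.* For $u_k=1-(n+1-k)s$ and $s\downarrow0$, we have $\sum(1-u_k)^2m_k(u)\to0$. So the quotient in (3.1) takes a value $c>0$. Wherever it is at least $c$, we have $\sum m_k(u)\le\eta/c$, so $u_1$ and all differences $u_{k+1}-u_k$ are at least $c/\eta$. The maximum is therefore attained by compactness. Its definition can be rewritten as
$$\min_{u\in\mathcal U}F(u)=\eta,\qquad F(u):=\sum\big(\rho+(1-u_k)^2\big)m_k(u),\tag{3.4}$$
and the maximizers in (3.1) are the minimizers in (3.4).

Let $\varphi(s)=s/(\rho+(1-s)^2)$ and $J(s)=\int_0^s\varphi$. Since $\tan\theta_n=\rho^{-1/2}$,
$$J(1)=\rho^{-1/2}\arctan\rho^{-1/2}-\tfrac12\log(1+\rho^{-1})=\Psi(\theta_n).$$
The function $\varphi$ increases on $[0,1]$. By the Cauchy–Schwarz inequality,
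$$F(u)=\sum\frac1{\varphi(u_k)(u_{k+1}-u_k)}\ge\frac{n^2}{\sum\varphi(u_k)(u_{k+1}-u_k)}\ge\frac{n^2}{J(1)}.$$
This proves the left inequality in (3.2).

For the right one, observe that for $0<s\le1$,
$$J(s)\le s\int_0^s\frac{dt}{\rho+(1-t)^2}=\frac s{\sqrt\rho}\arctan\frac{\sqrt\rho\,s}{\rho+1-s}\le\frac{s^2}{\rho+1-s}\le\frac{2s^2}{\rho+1-s^2}=\frac{2\varphi(s)^2}{\varphi'(s)}.$$
Hence $\varphi/J^2$ is nonincreasing. Choose $u\in\mathcal U$ with $J(u_k)=kJ(1)/(n+1)$. Then
$$\varphi(u_k)(u_{k+1}-u_k)\ge J(u_k)^2\int_{u_k}^{u_{k+1}}\frac{\varphi}{J^2}=\frac{k}{k+1}\cdot\frac{J(1)}{n+1}.$$
It follows that $\eta J(1)\le F(u)J(1)\le(n+1)\sum(1+1/k)$, which completes (3.2).

Since $\Psi'(\theta)=\theta\sec^2\theta$ and $\sin\theta\le\theta\le\frac\pi2\sin\theta$, we have
$$\sec\theta-1\le\Psi(\theta)\le\tfrac\pi2(\sec\theta-1).$$
Together with (3.2), this gives (3.3). As $n\to\infty$, we get $\theta_n\to\pi/2$ and $\Psi(\theta_n)\cos\theta_n\to\pi/2$, so (3.2) yields the asymptotic formula in (1.4). For $n=1$, the quotient in (3.1) is $(1-u_1)(\kappa^2u_1-1)$. Its maximum is $\eta^2/(4\kappa^2)$, whence $R_1(\kappa)=\eta/(\eta+2)$. □

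From now on, $u$ is a fixed maximizer in (3.1), $m_k=m_k(u)$, and
$$\alpha=\rho\sum m_k=\eta-\sum(1-u_k)^2m_k.\tag{3.5}$$
For $1\le k\le n$, put
$$c_k=\sqrt\rho\,m_k,\qquad d_k=(1-u_k)m_k,\qquad\Gamma_k=c_k^2+d_k^2.$$
For $0\le k\le n$, put
$$C_k=\sqrt\rho\,\alpha+\sum_{j=1}^kc_j,\qquad D_k=\alpha+\sum_{j=1}^kd_j,\qquad b_k=C_k^2+D_k^2-C_0^2-D_0^2.$$
These numbers depend only on $n$ and $\kappa$, and $0=b_0<b_1<\dots<b_n$. By (3.5), $C_n=\alpha(1+\rho)/\sqrt\rho$ and
$$D_n=\eta+\sum u_kd_k,\qquad\frac{C_0^2+D_0^2}{C_n^2}=R_n(\kappa)^2.\tag{3.6}$$

The first algorithm is stated for $\|A\|=1$. Dividing $A$ and $Q$ by $\|A\|$ reduces the general case to this one.

**Algorithm 1**

**Step 0.** Input $n$ and $\kappa$. Set $y_0=v_0=w_0=0$ and $k:=1$.

**Step 1.** With one query, compute
$$\begin{cases}x_k=(b_{k-1}y_{k-1}+2c_kv_{k-1}+2d_kw_{k-1})/b_k,\\ y_k=x_k-\nabla h(x_k),\\ a_k=-(b_k/\Gamma_k)\nabla h(x_k),\\ v_k=v_{k-1}+c_ka_k,\quad w_k=w_{k-1}+d_ka_k.\end{cases}\tag{3.7}$$

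**Step 2.** If $k=n$, return $\hat x=v_n/C_n$. If not, increase $k$ by one and repeat Step 1.

The optimality of $u$ enters the analysis through the next inequality.

**Lemma 3.3.** *For any vectors $t_1,\dots,t_{n+1}$ in a real Hilbert space,*
$$\sum\Gamma_k\langle t_k,t_k-t_{k+1}\rangle\ge-\frac1\eta\Big\|D_nt_{n+1}-\sum d_kt_k\Big\|^2.\tag{3.8}$$

*Proof.* Set $\Gamma_0=u_0=0$. Since $u$ minimizes $F$, the equations $\partial F/\partial u_k=0$ give
$$2\Gamma_ku_k-\Gamma_ku_{k+1}-\Gamma_{k-1}u_{k-1}=2d_k,\qquad1\le k\le n.\tag{3.9}$$
Write $t=t_{n+1}$ and $t_k=u_k(t+r_k)$, so that $r_{n+1}=0$, and expand the left side of (3.8). The coefficient of $\|t\|^2$ is $-\sum\Gamma_k/m_k=-F(u)=-\eta$. By (3.9), the coefficient of $\langle t,r_k\rangle$ is $2u_kd_k$. The remaining terms satisfy
$$\sum\Gamma_k\big(u_k^2\|r_k\|^2-u_ku_{k+1}\langle r_k,r_{k+1}\rangle\big)\ge\sum u_kd_k\|r_k\|^2\ge0,$$
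where we used $2\langle r_k,r_{k+1}\rangle\le\|r_k\|^2+\|r_{k+1}\|^2$ and (3.9) again. With $r=\sum u_kd_kr_k$, the left side of (3.8) is thus at least
$$-\eta\|t\|^2+2\langle t,r\rangle\ge-\eta^{-1}\|\eta t-r\|^2.$$
By (3.6), $\eta t-r=D_nt-\sum d_kt_k$. □

**Theorem 3.4.** *Suppose that Assumption 3.1 holds and $\|A\|=1$. Then the output of Algorithm 1 satisfies*
$$\|\hat x-x^*\|\le R_n(\kappa)\|x^*\|.$$

*Proof.* Put $a_{n+1}=x^*$ and
$$\Phi_k=\|v_k-C_kx^*\|^2+\|w_k-D_kx^*\|^2.$$

**Step 1.** We show that
$$\Phi_n-\Phi_0=\sum b_k\langle a_k-a_{k+1},y_k-x^*\rangle.\tag{3.10}$$
At iteration $k$, the vector $v_k-C_kx^*$ changes by $c_k(a_k-x^*)$. Its squared norm therefore changes by
$$\big\langle a_k-x^*,\;c_k(v_k+v_{k-1})-(C_k^2-C_{k-1}^2)x^*\big\rangle.$$
The same formula holds with $w,d,D$ in place of $v,c,C$. By (3.7),
$$b_ky_k=b_kx_k+\Gamma_ka_k=b_{k-1}y_{k-1}+c_k(v_k+v_{k-1})+d_k(w_k+w_{k-1}).$$
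Consequently,
$$\Phi_k-\Phi_{k-1}=\big\langle a_k-x^*,\;b_k(y_k-x^*)-b_{k-1}(y_{k-1}-x^*)\big\rangle.$$
Summation by parts, with $b_0=0$ and $a_{n+1}=x^*$, gives (3.10).

**Step 2.** Let $p_k=p(x_k)$ for $k\le n$, and let $p_{n+1}=x^*$. We show that
$$\sum b_k\langle a_k-a_{k+1},p_k-x^*\rangle\le0.\tag{3.11}$$
By Lemmas 2.2 and 2.3, for $1\le k\le n+1$ we have $p_k\in\Omega$ and $\langle a_k,y-p_k\rangle\ge0$ for all $y\in\Omega$. Hence the numbers $\sigma_k=\langle a_k,p_k-x^*\rangle$ satisfy
$$\sigma_k\le0,\qquad\sigma_{n+1}=0,\qquad\langle a_{k+1},p_k-x^*\rangle\ge\sigma_{k+1}.$$
The sum in (3.11) is therefore at most $\sum b_k(\sigma_k-\sigma_{k+1})=\sum(b_k-b_{k-1})\sigma_k\le0$.

**Step 3.** We bound the error. On $X$, put $E=N-I$, so that $0\preceq E\preceq\eta I$. All the vectors $a_k$ lie in $X$, and $b_ky_k=b_kp_k-\Gamma_kEa_k$. Combining (3.10), (3.11) and Lemma 3.3 with $t_k=E^{1/2}a_k$, we obtain
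$$\Phi_n-\Phi_0\le-\sum\Gamma_k\langle Ea_k,a_k-a_{k+1}\rangle\le\frac1\eta\|E^{1/2}(D_nx^*-w_n)\|^2\le\|w_n-D_nx^*\|^2.$$
The last term cancels the second term of $\Phi_n$. This leaves
$$\|v_n-C_nx^*\|^2\le\Phi_0=(C_0^2+D_0^2)\|x^*\|^2.$$
Divide by $C_n^2$ and use (3.6). □

We now show that the constant cannot be lowered for any $n$ or $\kappa$.

**Theorem 3.5.** *Let $n\ge1$, $\kappa>1$, $\dim H_1\ge2n+2$ and $H_2=\mathbb R^{n+1}$. There is a set $Q\subset H_2$, the intersection of $n+1$ half-spaces, with the following property. For every deterministic $n$-query method, there is an operator $A$ such that $AA^*$ has eigenvalues $1,\dots,1,\kappa^{-2}$, the point $x^*=P_\Omega0$ has norm one, and the output of the method satisfies*
$$\|\hat x-x^*\|\ge R_n(\kappa).$$

*Proof.* **Step 1.** We construct $Q$. Let $e_1,\dots,e_{n+1}$ be the standard basis, and put
$$q_k=e_{n+1}+\sqrt{\alpha/m_k}\;e_k\quad(k\le n),\qquad q_{n+1}=e_{n+1},$$
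$$\zeta=\sqrt\alpha\,e_{n+1}-\sum(1-u_k)\sqrt{m_k}\,e_k.$$
The vectors $q_k$ are linearly independent, and $\|\zeta\|^2=\eta$ by (3.5). For $j\ne l$ and $k\le n$,
$$\langle q_j,q_l\rangle=1,\qquad\|q_k\|^2=1+\alpha u_k(u_{k+1}-u_k),\qquad\langle\zeta,q_j\rangle=\sqrt\alpha\,u_j.\tag{3.12}$$
Define
$$N_0=I+\zeta\zeta^T,\qquad B=N_0^{-1/2},\qquad K_i=\{\xi:\langle q_l,\xi\rangle\ge1\text{ for }1\le l\le i\},\qquad Q=BK_{n+1}.$$

For a linear isometry $U:\mathbb R^{n+1}\to H_1$, let $A=BU^*$. Then $AA^*=N_0^{-1}$ has the required eigenvalues and does not depend on $U$. We have $\Omega=\{x:U^*x\in K_{n+1}\}$. This set contains $Ue_{n+1}$, and each of its points satisfies $\|x\|\ge\langle e_{n+1},U^*x\rangle\ge1$. Thus $x^*=Ue_{n+1}$. Finally,
$$\nabla h(x)=UG(U^*x),\qquad G:=B(I-P_Q)B.$$

**Step 2.** Let $Y_i=\operatorname{span}\{q_1,\dots,q_i\}$ and $Y_0=\{0\}$. We show that
$$G(Y_{i-1})\subset Y_i,\qquad1\le i\le n.\tag{3.13}$$
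Take $\xi\in Y_{i-1}$, and let $p$ minimize $\frac12\|B(p-\xi)\|^2$ over $K_i$. The optimality conditions for linear constraints give numbers $s_l\ge0$ with
$$p=\xi+N_0\sum_{l=1}^is_lq_l.$$
Let $i<j\le n+1$. By (3.12), $q_j-q_i$ is orthogonal to $Y_{i-1}$, and
$$\langle q_j-q_i,N_0q_l\rangle=\begin{cases}\alpha u_l(u_j-u_i),&l<i,\\ \alpha u_i(u_j-u_{i+1}),&l=i.\end{cases}$$
These numbers are nonnegative, so $\langle q_j,p\rangle\ge\langle q_i,p\rangle\ge1$. Thus $p$ satisfies all the remaining constraints and is also the minimizer over $K_{n+1}$. Hence $P_QB\xi=Bp$, and $G(\xi)=B^2(\xi-p)=-\sum_{l=1}^is_lq_l\in Y_i$.

**Step 3.** We choose $U$ against the given method. Let $o_1,\dots,o_{n+1}$ be the Gram–Schmidt orthonormalization of $q_1,\dots,q_{n+1}$. The vector $e_{n+1}-\sum\sqrt{m_k/\alpha}\,e_k$ is orthogonal to $Y_n$ and has squared norm $1+1/\rho$. Therefore
$$|\langle e_{n+1},o_{n+1}\rangle|=R_n(\kappa).\tag{3.14}$$

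Give the method $Q$ and $AA^*=N_0^{-1}$, and write $x_{n+1}$ for its output. For $i=1,\dots,n+1$, once it has chosen $x_i$, pick a unit vector $\nu_i$ orthogonal to $x_1,\dots,x_i$ and $\nu_1,\dots,\nu_{i-1}$. This is possible because there are at most $2n+1$ such vectors. If $i\le n$, put $\xi_i=\sum_{k<i}\langle x_i,\nu_k\rangle o_k\in Y_{i-1}$ and give the answer
$$\Big(B\xi_i,\ \sum_{k\le i}\langle G(\xi_i),o_k\rangle\nu_k\Big).$$

At the end, define $U$ by $Uo_k=\nu_k$. Since $\nu_k\perp x_i$ for $k\ge i$, we have $U^*x_i=\xi_i$. By (3.13), each answer equals $(Ax_i,\nabla h(x_i))$. So the method, run on this problem, returns $\hat x=x_{n+1}$. As $\hat x\perp\nu_{n+1}$, (3.14) gives
$$\|\hat x-x^*\|\ge|\langle x^*,\nu_{n+1}\rangle|=R_n(\kappa).\qquad\square$$

Theorems 3.4 and 3.5 show that $R_n(\kappa)$ is the exact minimax relative error. The hard problem depends on $n$. In infinite dimension, one problem is hard for infinitely many $n$.

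**Corollary 3.6.** *Let $H_1=H_2=\ell^2$, $\kappa>1$, and $0<\varepsilon_n=o(n^{-2})$. For every deterministic method that reports a point $\hat x_n$ after its $n$-th query, there is a problem satisfying Assumption 3.1 on which*
$$\limsup_{n\to\infty}\|\hat x_n-x^*\|/\varepsilon_n=\infty.$$

*Proof.* By (1.4), there are $n_1<n_2<\cdots$ with $R_{n_j}(\kappa)\ge4^j\varepsilon_{n_j}$. Let $Q_j$ and $B_j$ be the objects constructed above for $n=n_j$. Identify $H_1$ with $\bigoplus_j\mathbb R^{2n_j+2}$ and $H_2$ with $\bigoplus_j\mathbb R^{n_j+1}$. Put
$$Q=\{y\in H_2:y^{(j)}\in2^{-j}Q_j\text{ for all }j\},\qquad A=\bigoplus_jB_jU_j^*.$$
For any isometries $U_j$, Assumption 3.1 holds and $x^*=(2^{-j}U_je_{n_j+1})_j$. Neither $Q$ nor $AA^*$ depends on the $U_j$.

Queries act blockwise, and scaling $Q_j$ preserves (3.13). We may thus carry out Step 3 of the preceding proof in all blocks at once. In block $j$, the last vector is chosen when $\hat x_{n_j}$ is reported, and later queries are answered with the completed $U_j$. Each answer is the true one for any completion of the isometries, so it is square summable. Block $j$ gives
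$$\|\hat x_{n_j}-x^*\|\ge2^{-j}R_{n_j}(\kappa)\ge2^j\varepsilon_{n_j}.\qquad\square$$

We turn to a self-adaptive method. It follows the Tikhonov path, as in [18], and decreases the parameter geometrically with warm starts, as in [1]. It also rescales each Tikhonov point by means of the step-size of [9]. This rescaling is what produces the factor $\kappa^2-1$ in place of $\kappa^2$.

**Algorithm 2**

**Step 0.** Query the origin. If $h(0)=0$, return $0$. Otherwise set
$$\mu=\frac{2h(0)}{\|\nabla h(0)\|^2},\qquad z_0=-\mu\nabla h(0),\qquad j:=1.$$

**Step 1.** Put $t_j=4^{-j}/\mu$. Run the method of Lemma 2.4 with $t=t_j$, $L_0=1/\mu$ and $x^0=z_{j-1}/(1+\mu t_j)$. Stop at the first $k\ge1$ with $(k+1)^2\ge256L_k/t_j$, and set $z_j=(1+\mu t_j)x^k$.

**Step 2.** Increase $j$ by one and repeat Step 1.

After $n$ queries, the algorithm reports the last completed $z_j$ as $\hat x_n$.

**Theorem 3.7.** *There is an absolute constant $\Lambda$ such that, under Assumption 3.1, Algorithm 2 satisfies*
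$$\|\hat x_n-x^*\|\le\Lambda\min\Big\{1,\frac{\kappa^2-1}{n^2}\Big\}\|x^*\|,\qquad n\ge1.$$
*By (3.3), this is at most an absolute constant times $R_n(\kappa)\|x^*\|$.*

*Proof.* We may assume $h(0)>0$. Put $L=\|A\|^2$. By Lemma 2.3 (ii), $\mu$ is a Rayleigh quotient of $N$. Hence $\mu L\ge1$ and $\|N-\mu I\|\le\eta/L$. For $j\ge0$, set
$$r_j=2^j\sqrt{\mu L},\qquad\delta_j=\eta\|x^*\|/r_j^2.$$
Note that $r_j^2=L/t_j$ for $j\ge1$.

**Step 1.** We estimate the errors of $z_0$ and of the rescaled Tikhonov points. Let $a=-\nabla h(0)$, so that $p(0)=Na$. Lemma 2.3 (i) gives $\langle a,x^*\rangle\ge\mu\|a\|^2$, and so $\|z_0\|=\mu\|a\|\le\|x^*\|$. By Lemma 2.3 (iii),
$$\|z_0-x^*\|\le\|(N-\mu I)a\|\le\delta_0.$$
For $j\ge1$, let $\bar x_j$ minimize $h_{t_j}$, and put $\bar z_j=(1+\mu t_j)\bar x_j$. Comparison with $x^*$ gives $\|\bar x_j\|\le\|x^*\|$. Also $\nabla h(\bar x_j)=-t_j\bar x_j$, so $p(\bar x_j)=\bar x_j+t_jN\bar x_j$. By Lemma 2.3 (iii),
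$$\|\bar z_j-x^*\|\le t_j\|(N-\mu I)\bar x_j\|\le\delta_j.$$

**Step 2.** We estimate the error of $z_j$. Lemma 2.4, the $t_j$-strong convexity of $h_{t_j}$, and the stopping rule give $\|z_j-\bar z_j\|\le\frac18\|z_{j-1}-\bar z_j\|$. Therefore
$$\|z_j-x^*\|\le\tfrac18\|z_{j-1}-x^*\|+\tfrac98\|\bar z_j-x^*\|.$$
Since $\delta_{j-1}=4\delta_j$, induction yields $\|z_j-x^*\|\le3\delta_j$. We also have $\|z_0-x^*\|\le2\|x^*\|$ and $\|\bar z_j-x^*\|\le\frac94\|x^*\|$. The same recursion then yields $\|z_j-x^*\|\le3\|x^*\|$.

**Step 3.** We count the queries. Since $L_k\le2L$, stage $j$ has at most $16\sqrt2\,r_j$ iterations. It uses at most $32\sqrt2\,r_j+\log_2(2\mu L)\le47r_j$ queries. Hence $z_{j+1}$ is complete after at most $47\sum_{i=0}^{j+1}r_i\le188r_j$ queries. If $\hat x_n=z_j$, then $n\le188r_j$, and so $\delta_j\le188^2\eta\|x^*\|/n^2$. The theorem holds with $\Lambda=3\cdot188^2$, a constant that we have not tried to optimize. □

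**Corollary 3.8.** *Suppose that Assumption 3.1 (a) and (b) hold. Let $\omega$ be strongly convex with a Lipschitz gradient, with both constants known, and let $x^*_\omega$ solve (1.1). There is a method, using neither $\|A\|$ nor $\kappa$, whose distance to $x_\omega^*$ is $O(n^{-2})$ after $n$ queries and at most $n$ evaluations of $\nabla\omega$. The implied constant depends on the problem.*

*Proof.* For suitable $\gamma>0$, the map $S_\gamma=I-\gamma\nabla\omega$ is a contraction with a known constant $\chi<1$; see [14]. By Lemma 2.2, $x^*_\omega=P_\Omega S_\gamma x^*_\omega$. Running Algorithm 2 for $m$ queries, with the origin moved to $z$, gives a point $\Pi_mz$ with
$$\|\Pi_mz-P_\Omega z\|\le\Lambda\eta m^{-2}\operatorname{dist}(z,\Omega).$$
Fix $r\in(\chi,1)$. Put $x_0=0$ and $x_j=\Pi_{\lceil r^{-j/2}\rceil}S_\gamma x_{j-1}$. The errors $\epsilon_j=\|x_j-x^*_\omega\|$ satisfy
$$\epsilon_j\le\chi\epsilon_{j-1}+\Lambda\eta r^j\big(\chi\epsilon_{j-1}+\gamma\|\nabla\omega(x_\omega^*)\|\big).$$
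Since $\chi(1+\Lambda\eta r^j)/r\to\chi/r<1$, the sequence $\epsilon_j/r^j$ is bounded. Computing $x_1,\dots,x_{j+1}$ takes $O(r^{-j/2})$ queries. Reporting the last completed $x_j$ gives the claim. □

**Remark 3.9.** The scheme (1.3) does not reach this order. With the parameters of [20], we have $|\Delta_n|\le1$, $\sum_n\beta_n=\infty$, $S_\gamma$ is a contraction, and $\|s_n-x^*\|\le\|y_n-x^*\|$ by [20, (3.34)]. Under Assumption 3.1, the last line of (1.3) therefore gives
$$\gamma\beta_n\|x^*\|\le\|x_{n+1}-x^*\|+\|y_n-x^*\|\le\|x_{n+1}-x^*\|+2\|x_n-x^*\|+\|x_{n-1}-x^*\|.$$
If $x^*\ne0$, every infinite run has $\sum_n\|x_n-x^*\|=\infty$. Its error is thus not $O(n^{-s})$ for any $s>1$.

**Remark 3.10.** The lower bound is caused by the form of the queries. Let Assumption 3.1 hold with $\|A\|=1$, and consider the classical dual iteration (cf. [4])
$$\lambda_0=0,\qquad x_k=-A^*\lambda_k,\qquad\lambda_{k+1}=(I-P_Q)(Ax_k+\lambda_k).\tag{3.15}$$
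The map $\lambda\mapsto(I-P_Q)(I-AA^*)\lambda$ is a $(1-\kappa^{-2})$-contraction. At its fixed point $\bar\lambda$, the point $\bar x=-A^*\bar\lambda$ satisfies $P_Q(A\bar x+\bar\lambda)=A\bar x$. By Lemma 2.2, $\bar x\in\Omega$ and $\langle\bar x,y-\bar x\rangle\ge0$ on $\Omega$, so $\bar x=x^*$. Since $\|\bar\lambda\|\le\kappa\|x^*\|$, we get
$$\|x_n-x^*\|\le\kappa(1-\kappa^{-2})^n\|x^*\|.\tag{3.16}$$
Like a query, a step of (3.15) applies each of $A$, $P_Q$ and $A^*$ once. It escapes Theorem 3.5 because it projects $Ax_k+\lambda_k$ instead of $Ax_k$.

## 4. NUMERICAL ILLUSTRATIONS

The two examples below evaluate the formulas proved above. They are not simulations.

**Example 4.1.** Let $n=1$ and $\kappa^2=3$. Then $u_1=\frac23$, $\rho=\frac13$ and $R_1=\frac12$, and Algorithm 1 returns $-\frac32\nabla h(0)$. In the proof of Theorem 3.5,
$$q_1=\big(\tfrac1{\sqrt3},1\big),\qquad q_2=(0,1),\qquad\zeta=\big(-\tfrac1{\sqrt2},\sqrt{3/2}\big).$$
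With $H_1=\mathbb R^2$ and $U=I$, we have $x^*=q_2$ and $\nabla h(0)=-\frac12q_1$. The output $\frac34q_1$ is at distance exactly $\frac12$ from $x^*$.

**Example 4.2.** Let $\kappa=2$. By (3.2), a guarantee of relative error $\varepsilon$ in all dimensions is possible with $n$ queries if $n^2\ge3\Psi(\arccos\varepsilon)$. It is impossible for deterministic methods if $(n+1)(n+1+\log n)<3\Psi(\arccos\varepsilon)$. Table 1 compares these counts with those given by (3.16).

TABLE 1. Worst-case cost of relative error $\varepsilon$ under Assumption 3.1, with $\kappa=2$.

| $\varepsilon$ | Queries necessary for any deterministic method | Queries sufficient for Algorithm 1 | Steps sufficient for (3.15) |
|---|---|---|---|
| $10^{-3}$ | 66 | 69 | 27 |
| $10^{-5}$ | 683 | 687 | 43 |
| $10^{-9}$ | 68641 | 68647 | 75 |

The necessary counts use a dimension that grows with the number of queries. Our results do not determine the complexity in a fixed dimension or for randomized methods.
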